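# Hypothesis testing and the time it takes to learn Nash equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who test hypotheses about their opponents, and respond almost optimally to them, can learn approximate Nash equilibrium in any finite game. The known argument is a random search whose length is exponential in the number of actions. We show that this search can be avoided when responses have enough structure. Fix the number of players, and suppose that they test on common dates and use smoothed best responses of a known, invertible form. Then a broad class of revision rules reaches $\epsilon$-equilibrium in polynomially many periods, with no knowledge of the opponents' payoffs and no agreement on which equilibrium to play. With two players, one suitably patient tester suffices against any opponent who settles down to a smoothed best response that the tester's prior does not exclude. For logit responses, $m$ actions and small fixed $\epsilon$, this takes $m^{2+o(1)}$ periods, which is optimal among all uncoupled procedures. For arbitrary smoothed best responses no polynomial bound is possible. All bounds count periods of play, not computation.

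*JEL classification:* C72; C73; D83

*Keywords:* Repeated game; Nash equilibrium; Hypothesis test; Speed of learning

## 1. Statement of the problem

Suppose that a finite game is played repeatedly by people who know only their own payoffs. Foster and Young (2003) showed that they can learn to play close to equilibrium by behaving like statisticians. Each player holds a model of the others, responds to it almost optimally, and replaces it when a test rejects it. Can such players find an equilibrium in a number of periods that is polynomial in the size of the game?

Three lines of work bear on this question. The first follows the original argument, which waits until every player happens to draw a model near the same fixed point. With $m$ actions, the probability that this argument assigns to such a draw is exponentially small in $m$. Regret testing and its relatives also rely on random search (Foster and Young, 2006; Hart and Mas-Colell, 2006; Germano and Lugosi, 2007). For fixed accuracy, searching among strategies with small supports brings the time down to quasi-polynomial (Lipton et al., 2003; Babichenko et al., 2017). Recent work on hypothesis testing concerns which equilibrium is selected in the long run (Yang and Wu, 2025; Wang and Wu, 2026).

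A second line relies on beliefs that fit together from the start. They may form a Bayesian equilibrium (Jordan, 1991), give positive probability to the opponents' actual strategies (Kalai and Lehrer, 1993), be constructed jointly (Noguchi, 2015), or come from a common forecast (Kakade and Foster, 2008; Foster and Hart, 2018).

A third line obtains speed by asking for less. Regret matching is fast, but it leads to correlated equilibrium (Hart and Mas-Colell, 2000). An outside observer can find an approximate Nash equilibrium of a two-person game from few best-response queries when one player has a bounded number of actions (Goldberg and Marmolejo-Cossío, 2021).

There is, of course, a fast protocol. The players can spell out their payoffs in a code made of actions, and then play the first equilibrium in an agreed ordering (see Conitzer and Sandholm, 2004; Hart and Mansour, 2010). But this requires a shared code and a shared selection rule, and the players disregard their payoffs while they transmit. Hypothesis testing was meant to do without such things.

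We show that exhaustive search is not the price of doing without them. A rejection says something about the opponents' current behavior, but it also says something about how they *react*. The way they react does not change, so evidence about it accumulates.

## 2. Statement of the main results

Let there be $n$ players, each with at most $m\ge2$ actions and payoffs in $[0,1]$. Fix $0<\epsilon\le 1/2$. Say that the players *learn within $T_0$ periods* if the following holds after any history and for every $T\ge T_0$: their mixed actions form an $\epsilon$-equilibrium of the stage game in an expected fraction at least $1-\epsilon$ of the next $T$ periods. Histories include the players' private models, and mixed actions are conditional on them.

Call a response *revealing* if payoff differences can be recovered from the probabilities with which actions are chosen. The principal result is this (Theorem 1).

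*Fix $n$. Suppose that the players have revealing responses of known form, and test on common dates with suitable tolerances. After a rejection, suppose that each usually adopts the empirical frequencies as her model, but sometimes experiments, stands still, or conjectures an equilibrium that fits the evidence. Then they learn within polynomially many periods.*

For the logarithmic response the bound is polynomial in $m$ and $1/\epsilon$. For the logit response it is polynomial in $m$ for each fixed $\epsilon$. Players always respond almost optimally to their current models, and they may choose among equilibria in unrelated ways.

With two players, invertibility and common dates can be dropped (Theorem 2 and Corollary 1).

*Suppose that player 2 settles down to a smoothed best response within $s$ periods whenever player 1 stands still. Suppose also that player 1's prior gives weight $e^{-D}$ to a good approximation of that response function. Then player 1 has a testing rule under which they learn within about $sD/\epsilon^3$ periods. Against a logit hypothesis tester who sometimes adopts the empirical frequencies, this is $m^{2+o(1)}$ for fixed $\epsilon$ and suitable parameters.*

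Theorem 3 gives two converses. For small fixed $\epsilon$, no uncoupled procedure improves on the exponent 2, even with a code. And if private smoothed best responses are unrestricted, no choice of models gives a bound polynomial in $m$ and $1/\epsilon$.

We do not claim that the rules are easy to compute. Finding an equilibrium to inverse-polynomial accuracy is PPAD-hard even when the payoffs are known (Chen et al., 2009).

## 3. A simple example

Suppose that player $j$, holding model $b$, chooses the mixed action $a$ that maximizes $\lambda_j u_j(a,b)+\sum_x\log a(x)$. This is the logarithmic response of Harsanyi (1973). Its first-order condition is

$$\frac1{a(y)}-\frac1{a(x)}=\lambda_j\,[u_j(x,b)-u_j(y,b)].$$

An observer who knew $b$ and saw $a$ would therefore obtain linear equations in $j$'s scaled payoffs. Inverting choice probabilities in this way is a familiar idea (Hotz and Miller, 1993; Wu et al., 2022). Three things stand between it and equilibrium.

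First, $b$ is private. However, when play has just changed sharply, everyone can see that every stationary hypothesis has failed. If rejecting players usually adopt the latest frequencies, then on these occasions $b$ is usually known. The exceptions can be treated as outliers.

Second, rational players cannot run arbitrary experiments, since they can only play responses to models. So the payoffs may never be identified. But equilibrium strategies are responses too, and a few experiments identify behavior on that set.

Third, the players must choose the same equilibrium. They do so by precedent, in the spirit of Crawford and Haller (1990). One plays her part of some equilibrium and stands still, another picks an equilibrium consistent with what he sees, and so on. No order is prescribed, because a suitable one arises by chance.

## 4. Models and responses

Player $i$ has action set $X_i$, mixed actions $\Delta_i$, and payoff function $u_i:X\to[0,1]$, where $X=\prod X_i$. Actions are publicly observed. On $\Delta_i$, $|\cdot|$ is the $\ell_1$ distance. For profiles it is the maximum of these distances over the players.

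A *model* for $i$ is a point $b_i\in\prod_{j\ne i}\Delta_j$, so models have memory zero. While holding it she plays $a_i=A_i(b_i)$ independently in each period. The *response* $A_i$ is continuous and $\epsilon/2$-optimal:

$$u_i(A_i(b),b)\ge \max_x u_i(x,b)-\epsilon/2\quad\text{for all } b.$$

Her *hypothesis* is the profile $(a_i,b_i)$. For a profile $p$, write

$$A(p)=(A_i(p_{-i}))_i,\qquad r(p)=|A(p)-p|.$$

If $r(p)\le\epsilon/2$, then $p$ is an $\epsilon$-equilibrium. By Brouwer's theorem, $r$ vanishes somewhere.

Stage-game equilibrium also yields repeated-game equilibrium. Suppose that current play is an $\epsilon$-equilibrium and that no test ends in the next $H$ periods. No deviation affects the others during that time. Hence the continuation strategies form an $(\epsilon+\delta^H)$-equilibrium, in normalized payoffs, when discount factors are at most $\delta$. With common test dates $s$ periods apart, this excludes only a fraction $H/s$ of the periods.

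### 4.1. Revealing responses

For a vector $z$, let $\|z\|_\circ=(\max z-\min z)/2$. Given $\Lambda,\kappa\ge1$, a map $R_i:[0,\Lambda]^{X_i}\to\Delta_i$ is *$\kappa$-revealing* if

$$|R_i(z)-R_i(z')|\le\|z-z'\|_\circ\le\kappa\,|R_i(z)-R_i(z')|. \tag{1}$$

For an array $v\in[0,\Lambda]^X$, put $R_i^v(b)=R_i(v(\cdot,b))$. In Sections 5 and 6 we assume that

$$A_i=R_i^{v_i},\qquad v_i=\lambda_iu_i,\qquad 0<\lambda_i\le\Lambda .$$

The maps $R_i$ and the bound $\Lambda$ are known. The payoffs $u_i$ and precisions $\lambda_i$ are private. By (1), $R_i^v(b)$ is 1-Lipschitz in $v$ for the sup norm, and $L$-Lipschitz in $b$, where $L=n\Lambda$.

**Lemma 1.** *The logarithmic response satisfies (1) with $\kappa=(m+\Lambda)^2$ and is $m/\lambda_i$-optimal. The logit response satisfies (1) with $\kappa=me^\Lambda$ and is $(\log m)/\lambda_i$-optimal.*

**Proof.** In both cases $a=R_i(z)$ maximizes $z\cdot a-\sum h(a_x)$, with $h(t)=-\log t$ and $h(t)=t\log t$ respectively. So $z_x-h'(a_x)$ is independent of $x$. Let $a'=R_i(z')$. Since $h''(t)\ge1/t$, Pinsker's inequality gives

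$$\|z-z'\|_\circ|a-a'|\ge(z-z')\cdot(a-a')\ge\sum_x(a_x-a'_x)\log\frac{a_x}{a'_x}\ge|a-a'|^2.$$

Conversely, $\|z-z'\|_\circ\le\max_x|h'(a_x)-h'(a_x')|$. Some action has probability at least $1/m$. The first-order condition therefore bounds all probabilities below, by $1/(m+\Lambda)$ and $e^{-\Lambda}/m$ respectively. Bounding $h''$ gives $\kappa$.

In the logarithmic case $z_x+1/a_x$ equals a constant $c\ge\max z$, so $z\cdot a=c-|X_i|\ge\max z-m$. In the logit case the loss is at most the maximum entropy, $\log m$. □

Thus $\Lambda=O(m/\epsilon)$ suffices for the logarithmic response, and then $\kappa=O(m^2/\epsilon^2)$. For the logit response $\Lambda=O(\epsilon^{-1}\log m)$ suffices, and then $\kappa=m^{O(1/\epsilon)}$.

## 5. Tests and revisions

Time is divided into *rounds* of $s$ periods. Let $a^t$ be the profile of mixed actions in round $t$, and $\hat a^t$ the profile of observed frequencies. There are three further parameters: $\tau$, $\gamma$ and $M$.

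### 5.1. Hypothesis tests

Player $i$ has a tolerance $\tau_i\in[\tau,2\tau]$. At the end of round $t$ she rejects her hypothesis if it is more than $\tau_i$ from any of $\hat a^{t-n-1},\dots,\hat a^t$. Otherwise she keeps it. At the start of play she uses the rounds available.

Call round $t$ *turbulent* if two of these frequency profiles are more than $4\tau$ apart. This is a public event, and it implies that every player rejects.

### 5.2. Probes and conjectures

Let $Y_i$ be the range of $A_i$. Player $i$ privately chooses at most $m$ models, her *probes*, such that every point of $Y_i$ is a linear combination of her responses to them with coefficients in $[-1,1]$. Probes exist: take a basis of the span of $Y_i$, drawn from $Y_i$, with the largest absolute determinant, and apply Cramer's rule. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). The coefficients sum to one, because all the vectors are probability vectors.

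At the end of round $t$, let $W$ be the set of the last $M$ turbulent rounds before $t$. The *loss* of an array $v\in[0,\Lambda]^X$, as an account of player $j$, is

$$\ell_j(v)=\frac1M\sum_{t'\in W}\bigl|R_j^v(\hat a^{t'}_{-j})-\hat a_j^{t'+1}\bigr|.$$

Player $i$ regards $v$ as *plausible for $j$* if $\ell_j(v)\le\min\ell_j+\xi_i$, where $\xi_i\in[5\gamma,10\gamma]$. Until there have been $M$ turbulent rounds, every array is plausible. Put

$$d_i(p)=\max_j\ \max_{v\text{ plausible for }j}\ |R_j^v(p_{-j})-p_j|,$$

where $j$ ranges over all players. Given a set $J$ of her opponents, possibly empty, a *$J$-conjecture* is a model $p_{-i}$ taken from any profile $p$ that minimizes

$$\max\Bigl\{d_i(p),\ \max_{j\in J}|p_j-\hat a_j^t|\Bigr\}. \tag{2}$$

In words, she looks for a profile that would confirm itself under every plausible account, and in which the players in $J$ carry on as they are.

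### 5.3. Revision rules

Players randomize independently given the history. A revision rule is *$\alpha$-inquisitive* if, after each rejection,

1. the empirical model $\hat a^t_{-i}$ is adopted with probability at least $2/3$;
2. the old model is kept with probability at least $\alpha$;
3. each probe is adopted with probability at least $\alpha$;
4. for each $J$, some $J$-conjecture is adopted with probability at least $\alpha$.

We take $0<\alpha\le 1/(3(m+1+2^{n-1}))$, so these requirements are compatible. The remaining probability, and the choice among minimizers of (2), may depend on the history in any way. In particular the rule may be flexible in the sense of Foster and Young, though it need not be conservative in their sense.

## 6. Proof of the main result

**Theorem 1.** *Fix $n$, and suppose that the responses are $\epsilon/2$-optimal and $\kappa$-revealing as in Section 4.1. There are payoff-independent parameters $\tau,\gamma,M,s_0,N$, with $1/\tau,1/\gamma,M,s_0,N$ polynomial in $m,\Lambda,\kappa,1/\alpha,1/\epsilon$, for which the following holds. If $s\ge s_0$ and the players use the tests of Section 5.1 with any $\alpha$-inquisitive revision rules, then they learn within $Ns$ periods.*

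The idea is that a round far from equilibrium has a fair chance of causing turbulence, and that turbulence produces data. Once there are enough data, each further such round has a fair chance of starting a chain of precedents that ends at an equilibrium. Every chance involved is a power of $\alpha$ that depends only on $n$.

Set

$$\tau=\frac{\epsilon}{20mL},\qquad \pi=\frac{\alpha^{n+1}}6,\qquad \zeta=\frac{\tau}{2(2L+3)^n},\qquad \gamma=\frac{\zeta}{\kappa m^n(45/\pi+2L)}.$$

Note that $2\gamma\le\zeta\le\tau/2$. We shall choose $M$, a multiple of three, at the end.

Call round $t$ *bad* if $r(a^t)>\epsilon/2$. Call player $i$ *responsive* if $Y_i$ has diameter greater than $\epsilon/2$. If no player is responsive, no round is bad. So assume that some player is.

Fix a history ending at the close of a round, and consider the next $K$ rounds. Call round $t$ *accurate* if $|\hat a^t-a^t|\le\gamma$. By Hoeffding's inequality, a round is inaccurate with conditional probability at most $n2^me^{-s\gamma^2/2}$.

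We work with the modified process in which each round's actions are drawn conditional on accuracy, and revisions are made as before. It can be coupled with the true process so that they agree for $K$ rounds, except with probability

$$Kn2^me^{-s\gamma^2/2}. \tag{3}$$

**Claim 1.** *If a responsive player rejects at the end of round $t$, she has a probe whose adoption makes rounds $t+1,\dots,t+n+1$ turbulent. At the end of a bad round, some responsive player rejects.*

**Proof.** Suppose that her responses to all her probes were within $5\tau$ of $a_i^t$. Then all of $Y_i$ would be within $5m\tau\le\epsilon/4$ of $a_i^t$, contrary to responsiveness. So some probe gives $|\hat a^{t+1}-\hat a^t|>5\tau-2\gamma\ge4\tau$. This proves the first statement.

In a bad round some $i$ has $|A_i(b_i)-A_i(a^t_{-i})|>\epsilon/2$. She is responsive, and $|b_i-\hat a^t_{-i}|>\epsilon/(2L)-\gamma>2\tau$. □

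**Lemma 2.** *There is an event $\mathcal E$, whose complement has probability at most*

$$K\Bigl[n(2\Lambda/\gamma)^{m^n}e^{-M\gamma^2/8}+m^ne^{-6M\pi^2}\Bigr], \tag{4}$$

*on which the following holds throughout the $K$ rounds. Whenever $W$ consists of $M$ rounds that follow the fixed history,*

$$r(p)\le d_i(p)\le(2L+1)\,r(p)+\zeta\qquad\text{for all } i \text{ and } p. \tag{5}$$

**Proof.** For each $k\le K$, consider the set $W$ made up of the $k$th through $(k+M-1)$th turbulent rounds after the fixed history. These rounds are stopping times. If some of them never occur, pad the martingales below with zero increments. We use the conclusions only when all of them occur.

*Step 1: plausible arrays fit well on average.* Fix $j$ and $v$. For $t\in W$, let

$$G_t=|R_j^v(\hat a^t_{-j})-A_j(\hat a^t_{-j})|,$$

$$Z_t=|R_j^v(\hat a^t_{-j})-\hat a_j^{t+1}|-|A_j(\hat a^t_{-j})-\hat a_j^{t+1}|.$$

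Always $|Z_t|\le G_t\le2$. Player $j$ rejects at the end of round $t$. With conditional probability at least $2/3$ she adopts the empirical model, and then $Z_t\ge G_t-2\gamma$. So the conditional mean of $Z_t$ is at least $G_t/3-2\gamma$.

Write bars for averages over $W$. By the Azuma–Hoeffding inequality, $\bar Z\ge\bar G/3-3\gamma$, except with probability $e^{-M\gamma^2/8}$. Apply this to each $j$ and each point of a $\gamma$-net of $[0,\Lambda]^X$, of size at most $(2\Lambda/\gamma)^{m^n}$. Moving $v$ by $\gamma$ changes $Z_t$ and $G_t$ by at most $\gamma$. Hence, for all $j$ and $v$,

$$\ell_j(v)-\ell_j(v_j)=\bar Z\ge\bar G/3-5\gamma .$$

It follows that the true array $v_j$ is plausible, which gives the first inequality in (5). It also follows that every plausible $v$ has $\bar G\le45\gamma$.

*Step 2: every combination of probes occurs often.* Let $y$ be a profile of responses to probes. There are at most $m^n$ such profiles. Divide $W$ into consecutive triples, and let $t$ be the first member of a triple.

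With conditional probability at least $\alpha$, a given responsive player adopts the probe of Claim 1 at the end of round $t$. Everyone then rejects at the end of round $t+1$, and with probability at least $\alpha^n$ they adopt the probes that produce $y$. In that case $t+2$ is the third member of the triple, and $a^{t+2}=y$.

Each triple therefore succeeds with conditional probability at least $6\pi$. By Azuma–Hoeffding, at least $\pi M$ rounds of $W$ have $a^t=y$, except with probability $e^{-6M\pi^2}$.

Let $\mathcal E$ be the event that none of the exceptions in Steps 1 and 2 occurs for any $k$. This gives (4).

*Step 3: extrapolation.* On $\mathcal E$, Steps 1 and 2 show that every $v$ plausible for $j$ satisfies

$$|R_j^v(y_{-j})-A_j(y_{-j})|\le(45/\pi+2L)\gamma$$

for every such $y$. By (1), $\|(v-v_j)(\cdot,y_{-j})\|_\circ\le\zeta/m^n$.

Now let $b\in\prod_{l\ne j}Y_l$. By multilinearity, $(v-v_j)(\cdot,b)$ is a combination of at most $m^{n-1}$ of these vectors, with coefficients in $[-1,1]$. Using (1) again, $|R_j^v(b)-A_j(b)|\le\zeta$.

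Finally, any $p$ is at distance $r(p)$ from $A(p)\in\prod Y_l$. Hence

$$|R_j^v(p_{-j})-A_j(p_{-j})|\le\zeta+2Lr(p),$$

which gives the second inequality in (5). □

Given a bad round $t$, consider the following sequence of revisions, which we call a *chain*.

(a) At the end of round $t$, a responsive player adopts the probe of Claim 1.

(b) For $k=1,\dots,n$, at the end of round $t+k$, player $k$ adopts a $\{1,\dots,k-1\}$-conjecture, while players $1,\dots,k-1$ keep their models.

(c) At the end of round $t+n+1$, everyone adopts the empirical model.

(d) At the ends of the next $n+1$ rounds, everyone keeps her model.

By Claim 1, the rejections needed in (a)–(c) do occur. A chain takes $2n+3$ rounds and prescribes at most $n$ choices in each. Its conditional probability is therefore at least $\pi_1=\alpha^{n(2n+3)}$.

**Claim 2.** *If (5) holds during step (b) of a chain, then after the chain no player rejects and no round is bad.*

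**Proof.** Let $p^k$ be the profile chosen by player $k$, and $e_k$ her minimum in (2). Let $a_k=A_k(p^k_{-k})$ be her resulting behavior. Evaluating (2) at a zero of $r$ gives $e_1\le\zeta$.

By (5), $r(p^k)\le e_k$. Moreover,

$$|p_j^k-a_j|\le e_k+\gamma\qquad\text{for all } j\le k.$$

For $j<k$ this follows from (2) and accuracy. For $j=k$ it follows from $r(p^k)\le e_k$.

Player $k+1$ could have chosen $p^k$. Therefore

$$e_{k+1}\le\max\{(2L+1)e_k+\zeta,\ e_k+2\gamma\}=(2L+1)e_k+\zeta,$$

and so $e_n\le(2L+2)^{n-1}\zeta$.

The frequencies $\hat a=\hat a^{t+n+1}$ are within $e_n+2\gamma$ of $p^n$, and $r$ is $(L+1)$-Lipschitz. Hence

$$r(\hat a)\le e_n+(L+1)(e_n+2\gamma)\le(2L+3)^n\zeta=\tau/2.$$

After step (c), behavior is $a'=A(\hat a)$. Every hypothesis is within $\tau/2$ of $a'$, and so within $\tau$ of the frequencies that $a'$ generates. After step (d), the tests use only such frequencies, so they all accept. Finally, $r(a')\le L|a'-\hat a|\le\epsilon/2$. □

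**Proof of Theorem 1.** Begin an *attempt*, lasting $2n+3$ rounds, at each bad round that is not part of an earlier attempt. It *succeeds* if its revisions form a chain. The expected number of attempts made before $M+1$ successes have been completed is at most $(M+1)/\pi_1$.

Each success creates a turbulent round. So on $\mathcal E$, inequality (5) holds during the $(M+1)$th success, and by Claim 2 no bad round follows it. In the true process, the expected fraction of bad rounds among the $K$ is therefore at most

$$\frac{(2n+3)(M+1)}{\pi_1K}$$

plus the quantities (3) and (4).

Put $K=\lceil6(2n+3)(M+1)/(\epsilon\pi_1)\rceil$. Since $K$ is linear in $M$, a polynomially large $M$ makes (4) at most $\epsilon/6$. A polynomially large $s_0$ then makes (3) at most $\epsilon/6$ for all $s\ge s_0$. So every block of $K$ rounds has an expected bad fraction of at most $\epsilon/2$, whatever came before.

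Any $T$ consecutive periods consist of such blocks and at most $(K+1)s$ other periods. We may thus take $N=2(K+1)/\epsilon$. □

For logit responses and $n\ge3$, the degree of the polynomial grows with $1/\epsilon$. We do not know whether rules of this kind can avoid that.

## 7. Two players

We now drop the assumptions of Sections 4.1 and 5. Let $A_1$ and $A_2$ be any continuous $\epsilon/2$-optimal responses. In this section

$$\tau=\epsilon/8,\qquad\eta=\epsilon^2/200,$$

and $a_2^t$ is player 2's mixed action in *period* $t$.

Player 2 may use any learning rule with the following property. Say that he *settles within $s$ periods* if, after any history and for any $p\in\Delta_1$, when player 1 plays $p$ in each of the next $s$ periods,

$$E\ \frac1s\sum_t|a_2^t-A_2(p)|\le\eta, \tag{6}$$

where the sum is over those periods.

A *theory* is a continuous map $B:\Delta_1\to\Delta_2$. Player 1 has a prior $\mu$ on countably many theories. Say that $A_2$ has *complexity at most $D$* if some theory $B^*$ satisfies

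$$\sup_p|B^*(p)-A_2(p)|\le\eta,\qquad\mu(B^*)\ge e^{-D}.$$

This condition concerns only a primitive of the opponent. Unlike a grain of truth about his strategy, it involves no circularity.

Player 1 maintains weights $w$ on the theories, initially $\mu$. She holds any model $b$ that solves

$$b=\sum_Bw(B)\,B(A_1(b)). \tag{7}$$

One exists by Brouwer's theorem. She plays $p=A_1(b)$ for a round of $s$ periods and observes the frequencies $\hat q$.

Let $\mathcal G$ consist of the functions $u_1(x,\cdot)$ and $1-u_1(x,\cdot)$ for $x\in X_1$. She rejects if $g\cdot(\hat q-b)>\tau$ for some $g\in\mathcal G$. In that case she picks such a $g$, sets

$$w'(B)=\Bigl(1-\frac{\tau^2}4\Bigr)\frac{w(B)e^{2\tau g\cdot B(p)}}{\sum_Cw(C)e^{2\tau g\cdot C(p)}}+\frac{\tau^2}4\mu(B),$$

and solves (7) again. Otherwise she changes nothing. We call such a player a *theorist*.

Forecasting by a fixed point follows Kakade and Foster (2008). Reweighting along a failed statistic follows Hardt and Rothblum (2010), and mixing with the prior follows Herbster and Warmuth (1998).

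**Theorem 2.** *Let $s\ge\eta^{-2}\log(2m)$. Suppose that player 1 is a theorist, that player 2 settles within $s$ periods, and that $A_2$ has complexity at most $D$. Then the players learn within*

$$O\bigl(s\,\epsilon^{-3}(D+\log(1/\epsilon))\bigr)$$

*periods, where the implied constant is absolute.*

**Proof.** For $q,q'\in\Delta_2$, write

$$\|q-q'\|=\max_{g\in\mathcal G}g\cdot(q-q')=\max_x|u_1(x,q)-u_1(x,q')|.$$

This is at most $|q-q'|$. In round $k$, let $e_k=\|\hat q-A_2(p)\|$. By (6) and the Azuma–Hoeffding bound on the expected maximum of $2m$ martingales,

$$Ee_k\le\eta+\sqrt{\log(2m)/(2s)}\le2\eta.$$

Suppose that she rejects in round $k$. By Hoeffding's lemma and (7),

$$\log\sum_Cw(C)e^{2\tau g\cdot C(p)}\le2\tau g\cdot b+\tau^2/2.$$

Also $g\cdot(B^*(p)-b)\ge\tau-e_k-\eta$, and $\log(1-\tau^2/4)\ge-\tau^2/2$. Together these give

$$\log w'(B^*)-\log w(B^*)\ge\tau^2-2\tau(e_k+\eta).$$

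At all times $\log w(B^*)\in[-D',0]$, where $D'=D+\log(4/\tau^2)$. Summing over rejections, the expected number of rejections in any $K$ rounds is at most

$$D'/\tau^2+6\eta K/\tau. \tag{8}$$

Suppose instead that she accepts in round $k$, so that she uses the same $b$ and $p$ in round $k+1$. Consider a period $t$ of round $k+1$ in which

$$e_k+|a_2^t-A_2(p)|\le\tau. \tag{9}$$

Then $\|b-a_2^t\|\le2\tau$. By deviating, player 1 can gain at most $\epsilon/2+4\tau=\epsilon$, and player 2 at most $\epsilon/2+\tau$. So play is an $\epsilon$-equilibrium. By Markov's inequality, the expected number of periods of round $k+1$ that follow an acceptance and violate (9) is at most $3\eta s/\tau$.

Now consider $T$ consecutive periods. Discard the two partial rounds, the first full round, and each round that follows a rejection. By (8), the expected number of periods that are not $\epsilon$-equilibria is at most

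$$s(3+D'/\tau^2)+9\eta T/\tau.$$

Since $9\eta/\tau<\epsilon/2$, this is at most $\epsilon T$ once $T\ge(2s/\epsilon)(3+D'/\tau^2)$. □

It remains to check that ordinary hypothesis testers settle. Let player 2 have a logit response with precision at most $\Lambda$, and let him use the random timing of Foster and Young. When not testing, he starts a test with probability $1/s_2$ in each period, and the test uses the next $s_2$ observations.

He rejects if his model and the sample differ by more than $\tau_2$ in the distance

$$\|p-p'\|_*=\max_y|u_2(p,y)-u_2(p',y)|.$$

After a rejection he adopts the sample frequencies with probability at least $\alpha$. Otherwise he chooses any model at all. Here $\alpha\in(0,1]$ is arbitrary, so he may be both flexible and conservative.

**Lemma 3.** *There is an absolute constant $C$ such that, if $\tau_2\le\eta/(4\Lambda)$ and $s_2\ge C\tau_2^{-2}\log(m/(\alpha\eta))$, this player settles within $s$ periods for every $s\ge s_*=\lceil24s_2/(\alpha\eta)\rceil$.*

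**Proof.** By subdividing, we may assume that $s\le2s_*$. Then $O(1/(\alpha\eta))$ tests lie inside the $s$ periods. Each sample is farther than $\tau_2/2$ from $p$ with probability at most $2me^{-s_2\tau_2^2/2}$. For large $C$, the chance that any of them is so far is at most $\eta/8$. As before, couple the process with one in which none is.

A test already under way ends within $s_2$ periods. Each later cycle of waiting and testing has conditional expected length at most $2s_2$.

Call a model *far* if it is more than $2\tau_2$ from $p$. A cycle with a far model ends in a rejection. With probability at least $\alpha$ the sample is then adopted, and it is never rejected afterwards. So the expected number of far cycles is at most $1/\alpha$, and the expected time spent with far models is at most $3s_2/\alpha$.

At all other times $|a_2^t-A_2(p)|\le2\Lambda\tau_2$, by the first inequality in (1). The left side of (6) is therefore at most

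$$2\Lambda\tau_2+\frac{6s_2}{\alpha s}+\frac\eta4\le\eta.\qquad\square$$

**Corollary 1.** *Against the logit tester of Lemma 3, a theorist with a suitable payoff-independent prior and $s\ge\max\{s_*,\eta^{-2}\log(2m)\}$ brings about learning within $O(s\,m^2\epsilon^{-3}\log(\Lambda/\epsilon))$ periods. If $\Lambda=O(\epsilon^{-1}\log m)$, the tolerance and sample sizes can be chosen to make this $m^2$ times a polynomial in $\log m$, $1/\epsilon$ and $1/\alpha$.*

**Proof.** Let $\mu$ be uniform on the logit responses $R_2^v$, with $v$ in an $\eta$-net of $[0,\Lambda]^X$. Then $D\le m^2\log(2\Lambda/\eta)$. Apply Theorem 2. For the second statement, take $\tau_2=\eta/(4\Lambda)$ and the smallest permitted sample sizes. □

The constant $\kappa$ plays no role here, because the theorist does not have to identify her opponent's payoffs. Theorem 2 does not cover two theorists facing each other, since a theorist need not satisfy (6).

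## 8. Lower bounds

A procedure is *uncoupled* if each player's behavior depends only on her own payoffs, past actions, and private or public randomization. It may use a code, and it need not be rational.

We use two results on randomized communication between two parties.

**(GR)** For some constant $\epsilon_0>0$, finding an $\epsilon_0$-equilibrium of an $m\times m$ game, when each party knows one payoff matrix, requires $m^{2-o(1)}$ bits (Göös and Rubinstein, 2018).

**(GKP)** There is a polynomially bounded $\beta=\beta(d)\ge1$ with the following property. Suppose that party $i$ knows a map $f_i:[0,1]^d\to[0,1]^d$ that is $\beta$-Lipschitz in the sup norm. Then finding $x$ with $\|x-f_2(f_1(x))\|_\infty\le1/\beta$ requires $2^{\Omega(d)}$ bits. This is a weak form of the main theorem of Ganor et al. (2021).

**Theorem 3.**

*(i) For every sufficiently small fixed $\epsilon$, an uncoupled procedure that learns within $T_0$ periods in all $m\times m$ games has $T_0\ge m^{2-o(1)}$.*

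*(ii) There are $c>0$ and, for infinitely many $m$, an $m\times m$ game and an $\epsilon\ge1/m$ with the following property. Suppose that the payoffs are common knowledge, but each response is known only to its owner. Any method of choosing models that learns within $T_0$ periods for all fully mixed, $\epsilon/2$-optimal responses has $T_0\ge\exp(m^c)$. This holds even for responses with Lipschitz constants polynomial in $m$.*

**Proof.** (i) This is the usual reduction. The parties simulate $T_0$ periods, at $O(\log m)$ bits each. They pick a period at random and exchange their rounded mixed actions for that period, at a cost of $O(m\log m)$ bits. With probability at least $1-\epsilon$, the result is a $2\epsilon$-equilibrium. Now apply (GR).

(ii) We use a hide-and-seek device of the kind employed by Chen et al. (2009). Put

$$\epsilon=(100d\beta^2)^{-2},\qquad\theta=\epsilon/(8d),\qquad k=\lceil1/\theta\rceil.$$

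An action consists of a site $l\in\{1,\dots,d\}$, a guess $z\in\{0,1/k,\dots,1\}$, and a bit $\omega\in\{0,1\}$. Thus $m=2d(k+1)$ is polynomial in $d$ and exceeds $1/\epsilon$. If the sites differ, the payoffs are $(0,1)$. If they coincide, the payoffs are

$$u_1=1-\tfrac12(z_1-\omega_2)^2,\qquad u_2=\tfrac12-\tfrac12(z_2-\omega_1)^2.$$

A player's own bit does not affect her payoff.

*The responses.* For a model $b$, define

$$\phi_l(b)=\frac{b(\text{site } l,\ \text{bit }1)}{\max\{b(\text{site } l),\theta\}}.$$

At site $l$, player $i$ guesses by rounding $\phi_l(b)$ at random to an adjacent grid point, preserving the mean. Independently, she draws a bit whose mean is the $l$th coordinate of $f_i(\phi(b))$. This is within $\theta$ of optimal at that site. Indeed, either the site has probability below $\theta$ under $b$, or $\phi_l(b)$ is the conditional mean of the opponent's bit.

She chooses the site by applying the logit rule, with precision $1/\theta$, to the resulting payoffs. Finally, she mixes in the uniform distribution with weight $\theta$. The total loss is at most $\theta(2+\log d)\le\epsilon/2$. Each step has a Lipschitz constant polynomial in $d$.

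*Equilibria give fixed points.* Suppose that the responses to $b_1$ and $b_2$ form an $\epsilon$-equilibrium. Removing the uniform parts leaves a $2\epsilon$-equilibrium. Let $P$ and $Q$ be its site distributions.

Player 1 can secure $1/(2d)$, so the sites coincide with probability at least $1/(4d)$. Player 2's payoff thus falls short of 1 by at least $1/(8d)$. By moving to site $l$ he would fall short by at most $P_l$. Hence $P_l\ge1/(16d)$ for every $l$.

Player 1 earns at most $Q_l$ at site $l$, so $P_l(1/(2d)-Q_l)\le2\epsilon$. Hence $Q_l\ge1/(4d)$ for every $l$.

Write $x=\phi(b_1)$ and $y=\phi(b_2)$. By correcting her guess at site $l$, player 1 would gain at least

$$\tfrac12P_lQ_l\bigl[(x_l-f_2(y)_l)^2-k^{-2}\bigr].$$

This is at most $2\epsilon$, so $\|x-f_2(y)\|_\infty\le17d\sqrt\epsilon$. In the same way, $\|y-f_1(x)\|_\infty\le17d\sqrt\epsilon$. Therefore

$$\|x-f_2(f_1(x))\|_\infty\le34\beta d\sqrt\epsilon<\frac1{2\beta}.$$

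*The protocol.* Two parties holding $f_1$ and $f_2$ simulate $T_0$ periods and pick one at random. The first party announces her $x$ for that period, rounded to polynomially many bits. This solves the problem in (GKP) with probability at least $1-\epsilon$. So $T_0\ge2^{\Omega(d)}$, which is at least $\exp(m^c)$ for some $c>0$ and all large $d$. □

For unrestricted smoothed best responses, then, a long search cannot be avoided. For the logit response, which is Foster and Young's own example, two hypothesis testers can learn essentially as fast as two players who have agreed on a code.
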